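\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Sign}{Sign}

\title{Small Steps Make Forward-Douglas--Rachford-Forward Converge
for Almost Every Solvable Shift of a Finite-Dimensional Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-Douglas--Rachford-forward (FDRF) method of Ryu and V\~u seeks a zero of
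the sum of 2 maximal monotone operators and 1 monotone $\mu$-Lipschitz operator.
No step size makes it converge on all problems, and Ryu and V\~u left open whether a
step size tailored to the problem always exists. We first show that it need not: one
problem in the plane defeats every step size. We then show that such problems are
exceptional in $\RR^d$. Take any such operators, and shift the right-hand side and
the argument of one operator. For almost every shift that gives a solvable problem,
FDRF converges linearly from any given starting point once the step size is small
enough. For Gaussian shifts with standard deviation $\sigma$, a step size of order
$\min\{1,1/\mu,\delta\sigma/(\mu R\sqrt d)\}$ suffices outside an event of probability
$\delta$, whenever the starting point and a primal-dual solution have norm at most $R$.
Our main tool is an error bound that every maximal monotone operator on a Euclidean
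space satisfies with high probability at a random right-hand side. In the same Gaussian
model, it shows that Douglas--Rachford splitting with unit step size reduces its error by
a factor $\varepsilon$ in $O\big((1+dR^2/(\delta\sigma)^2)\log(1/\varepsilon)\big)$
iterations. For small fixed $\delta$ and $\sigma\le R/\sqrt d$, the order
$dR^2/\sigma^2$ cannot be improved.
\end{abstract}

\section{Introduction}

We study the problem of finding a zero of $A+B+C$, where $A$ and $B$ are maximal
monotone and $C$ is monotone and Lipschitz. Douglas--Rachford (DR) splitting \cite{LM}
handles the case $C=0$, and Tseng's forward-backward-forward (FBF) splitting
\cite{Tseng} handles the case $B=0$. Ryu and V\~u \cite{RV} merged the two into the
forward-Douglas--Rachford-forward (FDRF) method, which stores a single vector and has
both parents as exact special cases. They proved convergence in two restricted
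settings, and for each step size they built a problem on which FDRF diverges.
As they pointed out, this leaves open whether a step size chosen with full knowledge
of the operators can always make FDRF converge.

Most work on this problem uses other iterations. The methods of Combettes and Pesquet
\cite{CP}, Rieger and Tam \cite{RT}, and Rold\'an \cite{Roldan}, as well as the second
method of \cite{RV}, converge in general, but they store more than one vector. We know
of no result that says how common the failure of FDRF is.

We answer the question of Ryu and V\~u in two parts. In the worst case the answer is
no, even for continuously differentiable operators in the plane. For almost every
solvable shift of a finite-dimensional problem the answer is yes, with a step size that
may also depend on the starting point. The convergence is then linear. Under Gaussian
shifts, the step size and the rate have explicit bounds that are polynomial in the
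dimension. This second part needs no cocoercivity, strong monotonicity, or
polyhedrality. It rests on an inequality for arbitrary monotone operators, which also
gives matching upper and lower bounds on the linear rate of DR under small Gaussian
shifts, at a small fixed failure probability.

Section~\ref{s:problem} describes the model, the results, and earlier work, and
Section~\ref{s:prelim} collects the tools we cite. Section~\ref{s:worst} gives the
counterexample. Section~\ref{s:eb} proves the error bound, and Section~\ref{s:conv}
applies it to FDRF and DR. Section~\ref{s:lower} compares these guarantees with lower
bounds.

\section{Problem Statement, Contribution, and Prior Work}
\label{s:problem}

Our problem is
\begin{equation}\label{e:prob}
\text{find } x\in\RR^d \quad\text{such that}\quad 0\in Ax+Bx+Cx,
\end{equation}
under the following standing assumptions, where $\mu\in\,]0,\infty[$:
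\begin{gather}
A,B\colon\RR^d\rightrightarrows\RR^d \text{ are maximal monotone,}\tag{A1}\label{A1}\\
C\colon\RR^d\to\RR^d \text{ is monotone and $\mu$-Lipschitz.}\tag{A2}\label{A2}
\end{gather}
With step size $\gamma>0$ and starting point $z_0$, the method of \cite{RV} reads
\begin{equation}\tag{FDRF}\label{FDRF}
\begin{cases}
x_{n+1}=J_{\gamma B}z_n\\
y_{n+1}=J_{\gamma A}(2x_{n+1}-z_n-\gamma Cx_{n+1})\\
z_{n+1}=z_n+y_{n+1}-x_{n+1}-\gamma(Cy_{n+1}-Cx_{n+1}).
\end{cases}
\end{equation}

For a \emph{shift} $p=(v,w)\in\RR^{2d}$, define the shifted problem
\begin{equation}\tag{$\mathrm P_p$}\label{Pp}
\text{find } x\in\RR^d \quad\text{such that}\quad v\in Ax+B(x+w)+Cx.
\end{equation}
This is Problem~\eqref{e:prob} for the operators $A-v$, $B(\cdot+w)$, and $C$, and
``FDRF on \eqref{Pp}'' means \eqref{FDRF} for these operators. In convex optimization,
$v$ tilts the objective and $w$ moves the constraints. A \emph{primal-dual solution}
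of \eqref{Pp} is a pair $(x_\star,u_\star)$ with $u_\star\in B(x_\star+w)$ and
$v-u_\star\in(A+C)x_\star$. Equivalently, $p\in M(x_\star,u_\star)$, where
\begin{equation}\label{e:M}
M(x,u):=\big((A+C)x+u\big)\times\big(B^{-1}u-x\big).
\end{equation}
So \eqref{Pp} is solvable exactly when $p\in\ran M$.

Random vectors $p$ will have a continuously differentiable density $f$ with
\[
I(f):=\int\|\nabla f(q)\|\,dq<\infty .
\]
We call such a density \emph{admissible}. A Gaussian density on $\RR^N$ with any mean
and covariance $\sigma^2\Id$ has $I(f)\le\sqrt N/\sigma$.

Our contribution has four parts.
\begin{itemize}
\item Theorem~\ref{t:worst} gives one solvable problem on which FDRF fails for every
$\gamma>0$, from every starting point other than the fixed point.
\item Theorems~\ref{t:calm} and \ref{t:eb} concern an arbitrary maximal monotone
operator on a Euclidean space. With probability at least $1-\delta$, any solution of
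norm at most $R$ for the right-hand side $p$ satisfies an error bound with constant
$256RI(f)/\delta$. The dimension enters only through $I(f)$.
\item Theorem~\ref{t:main} and its corollaries turn this into linear convergence of
FDRF with small steps, and of DR, on shifted problems.
\item Theorems~\ref{t:lines} and \ref{t:lp} treat Gaussian shifts with small $\sigma$
and small fixed $\delta$. They show that our step size bound of order
$\sigma/(\mu R\sqrt d)$ is within a factor $O(\sqrt d)$ of the best possible, and that
our rate for DR has the optimal order.
\end{itemize}

The qualitative fact behind Section~\ref{s:eb} is classical. Mignot \cite{Mignot}
proved that a maximal monotone operator on $\RR^N$ is differentiable almost everywhere
in the interior of its domain, and Rockafellar \cite{Rock} connected this with linear
convergence of the proximal point method. Alberti and Ambrosio \cite{AA} give
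bounded-variation estimates for monotone maps, with constants that depend on the
dimension. For gradients of convex functions, related measure estimates come from the
Alexandrov--Bakelman--Pucci method \cite{CC}. Generic regularity is also known in
semialgebraic optimization \cite{DIL}. What is new in Theorem~\ref{t:calm} is a tail
bound with a universal constant for all monotone operators. The idea of removing the
dimension from a maximal inequality by means of the heat semigroup and Hopf's ergodic
theorem is due to Stein and Str\"omberg \cite{SS}.

Our model is an instance of the smoothed analysis of Spielman and Teng \cite{ST}.
The closest results of this kind that we know concern condition numbers of linear
programs \cite{DST}, first-order methods for matrix games \cite{AS}, and a restarted
primal-dual method on random linear programs \cite{Xiong}. They treat polyhedral
problems and randomize the matrix, whereas we allow arbitrary operators and randomize
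only two vectors. It is well known that error bounds give linear rates for averaged
iterations such as DR \cite{LFP}. FDRF is not averaged, and we use the error bound to
obtain its stability as well as its rate.

\section{Preliminaries}
\label{s:prelim}

We use the notation of \cite{BC}. In particular, $J_F=(\Id+F)^{-1}$ is the resolvent of
$F$, and $N_K$ is the normal cone operator of a closed convex set $K$. A map $G$ is
firmly nonexpansive if $\scal{Gz-Gz'}{z-z'}\ge\|Gz-Gz'\|^2$ for all $z,z'$. Write
$\Sign$ for the subdifferential of the absolute value and $\one$ for a vector of ones.
A statement holds ``with probability at least $1-\delta$'' if it holds on a Borel set
of at least that probability.

Let $F$ be maximal monotone on $\RR^N$. We need the following facts from
\cite[Chapters 20--25]{BC}.
\begin{itemize}
\item The values of $F$ are closed and convex, and $F^{-1}$ is maximal monotone.
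\item For $\lambda>0$, the maps $J_{\lambda F}$ and $\Id-J_{\lambda F}$ are firmly
nonexpansive on $\RR^N$.
\item If $\ran F$ is bounded, then $\dom F=\RR^N$.
\item For $q\in\dom F$, the element of $Fq$ of least norm is
$\lim_{\lambda\downarrow0}(q-J_{\lambda F}q)/\lambda$. It is therefore a Borel function
of $q$.
\item If $F'$ is maximal monotone and $\dom F$ meets the interior of $\dom F'$, then
$F+F'$ is maximal monotone.
\end{itemize}
A continuous monotone map on $\RR^N$ is maximal monotone, so the last fact shows that
the operator $M$ in \eqref{e:M} is maximal monotone.

We say that $F$ is \emph{$L$-calm at $p$} if
\[
\|\xi'-\xi\|\le L\|q-p\|\qquad\text{for all }\xi\in Fp\text{ and all }(q,\xi')\in\gra F .
\]
This is a global condition, and it forces $Fp$ to have at most one element.

The next result is the weak-type form of Hopf's maximal ergodic theorem
\cite[Sections 1.2 and 1.6]{Krengel}.

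\begin{lemma}\label{l:hopf}
Let $\nu$ be a finite measure, and let $T$ be a positive linear operator on $L^1(\nu)$
with $\|T\|\le1$ and $T1\le1$. For every nonnegative $g\in L^1(\nu)$ and every $c>0$,
\[
\nu\Big\{\sup_{n\ge1}\frac1n\sum_{k=0}^{n-1}T^kg>c\Big\}\le\frac1c\int g\,d\nu .
\]
\end{lemma}

Let $W$ be a standard Gaussian vector in $\RR^N$, and let
$P_tg(z):=\EE\,g(z+\sqrt t\,W)$ be the heat semigroup. A Lipschitz map
$G\colon\RR^N\to\RR^N$ has a bounded divergence $\dv G$, defined almost everywhere.
If $G$ is monotone, then $\dv G\ge0$.

\begin{lemma}\label{l:heat}
Let $f$ be an admissible density, let $G$ be bounded and Lipschitz, and let $t>0$. Then
\begin{itemize}
\item[(i)] $\|P_tf-f\|_{L^1}\le\sqrt t\,I(f)$,
\item[(ii)] $\int(\dv G)\,P_tf\le I(f)\sup_z\|Gz\|$,
\item[(iii)] $\EE\scal{G(z+\sqrt t\,W)-Gz}{\sqrt t\,W}=t\,P_t(\dv G)(z)$ for every $z$.
\end{itemize}
\end{lemma}
\begin{proof}
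We have $\|f(\cdot+y)-f\|_{L^1}\le\int|\scal{\nabla f}{y}|$ for every $y$, and
$\EE|\scal{b}{W}|\le\|b\|$ for every $b$. This gives (i). Integration by parts gives
(ii), since $I(P_tf)\le I(f)$. Item (iii) is integration by parts against the Gaussian
density.
\end{proof}

\section{Worst Case: Divergent for Every Step Size}
\label{s:worst}

The operators in \cite[Theorem 4.2]{RV} are linear and depend on $\gamma$. To defeat all
step sizes at once, we use a rotation whose speed tends to zero logarithmically at the
solution. Monotonicity then requires only a damping of lower order.

\begin{theorem}\label{t:worst}
For every $\mu>0$, there are continuously differentiable Lipschitz operators $A,B,C$ on
$\RR^2$ that satisfy \eqref{A1}, \eqref{A2}, and $\zer(A+B+C)=\{0\}$, and that have the
following property. For every $\gamma>0$ and every $z_0\ne0$, the FDRF sequences
$(x_n)$, $(y_n)$, and $(z_n)$ stay bounded away from $0$, and none of them converges.
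\end{theorem}
\begin{proof}
Identify $\RR^2$ with $\CC$. For $\rho>0$, define
\[
\omega(\rho):=\frac1{2+\log(1+1/\rho)},\qquad s(\rho):=\omega(\rho)^2-\ii\,\omega(\rho).
\]
Then $0<\omega<1/2$, $0<|s|<1$, and $0\le\rho\omega'\le\omega^2$. Let $Sx:=s(|x|)x$ and
$S0:=0$. Both $s$ and $\rho s'$ are bounded and tend to $0$ as $\rho\to0$. So $S$ is
Lipschitz and continuously differentiable, with $DS(0)=0$. For $|x|=\rho>0$ and
$k=(k_1+\ii k_2)x/\rho$, we have
\[
\scal{DS(x)k}{k}=\omega^2(k_1^2+k_2^2)+2\rho\omega\omega'k_1^2-\rho\omega'k_1k_2\ge0 .
\]
Hence $S$ is monotone. Let
\[
Ax:=\mu(-2\ii x+Sx),\qquad Bx:=\ii\mu x,\qquad Cx:=\ii\mu x .
\]
Then \eqref{A1} and \eqref{A2} hold, and $A+B+C=\mu S$ vanishes only at $0$.

Put $h:=\gamma\mu$, and consider one iteration from $z\ne0$, with outputs $x$, $y$, and
$z^+$. Writing $s=s(|y|)$ and $\omega=\omega(|y|)$, we get
\[
(1+\ii h)x=z,\qquad(1-2\ii h+hs)y=(1-2\ii h)x,\qquad z^+=z+(1-\ii h)(y-x).
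\]
Therefore $z^+=(1-\psi)z$, where
\[
\psi=\frac{hs\,(1-\ii h)}{(1+\ii h)(1-2\ii h+hs)}.
\]
The imaginary part of $1-2\ii h+hs$ has modulus at least $2h$, so $0<|\psi|<1/2$.
As $z\to0$, we have $y\to0$ and $\omega\to0$, and
\[
\frac{\operatorname{Re}\psi}{\omega}\longrightarrow
\operatorname{Re}\frac{-\ii h(1-\ii h)}{1+2h^2-\ii h}
=-\frac{2h^4}{(1+2h^2)^2+h^2}<0 .
\]
So there is $\rho_0>0$ such that $|z^+|>|z|$ whenever $0<|z|<\rho_0$. Since
$|z^+|\ge|z|/2$ always holds, we get $|z_n|\ge\min\{|z_0|,\rho_0/2\}$ for all $n$.
The formulas for $x$ and $y$ show that $(x_n)$ and $(y_n)$ are bounded away from $0$ too.

A limit of $(z_n)$ would be a nonzero fixed point, which $\psi\ne0$ excludes. Finally,
$z=(1+\ii h)x$ and $x=(y+\gamma Ay)/(1-2\ii h)$, so convergence of $(x_n)$ or $(y_n)$
would imply convergence of $(z_n)$.
\end{proof}

\section{Random Shifts: Error Bounds in General}
\label{s:eb}

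In this section, $N$ is arbitrary and $p\in\RR^N$ is a random vector with an admissible
density $f$. The plan is to show that a failure of calmness, at any distance and in any
direction, forces a certain divergence to be large on average nearby. The total
divergence is small, so this cannot happen often. The first step is the following lemma,
whose constants do not depend on $N$.

\begin{lemma}\label{l:jump}
Let $G\colon\RR^N\to\RR^N$ be bounded and firmly nonexpansive. Suppose that
$\|Gz'-Gz\|>r/2$, where $r:=\|z'-z\|$. Then
\[
P_t(\dv G)(z)\ge\frac1{15}\qquad\text{for all }t\in[r^2,4r^2].
\]
\end{lemma}
\begin{proof}
After translations, $z=0$ and $G0=0$. Put $b:=Gz'$. For every $y$, firm
nonexpansiveness at the pair $(y,z')$ gives
\[
\scal{Gy-b}{y}\ge\|Gy-b\|^2+\scal{Gy-b}{z'}\ge-\frac{r^2}4 .
\]
Thus $\scal{Gy}{y}\ge\scal{b}{y}-r^2/4$. Monotonicity at the pair $(y,0)$ gives
$\scal{Gy}{y}\ge0$. We apply Lemma~\ref{l:heat}(iii), with the first bound on the event
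$\scal{b}{W}\ge0$ and the second bound on its complement. This yields
\[
t\,P_t(\dv G)(0)\ge\frac{\|b\|\sqrt t}{\sqrt{2\pi}}-\frac{r^2}8 .
\]
With $\tau:=r/\sqrt t\in[1/2,1]$, it follows that
$P_t(\dv G)(0)\ge\tau/(2\sqrt{2\pi})-\tau^2/8$. The right-hand side is concave in $\tau$,
and it exceeds $0.068>1/15$ at $\tau=1/2$ and at $\tau=1$.
\end{proof}

\begin{theorem}\label{t:calm}
Let $F\colon\RR^N\rightrightarrows\RR^N$ be maximal monotone, with $\ran F$ contained in
the closed ball of radius $R>0$ about $0$. For every $L>0$, the operator $F$ is $L$-calm
at $p$ with probability at least
\[
1-\frac{64\,R\,I(f)}{L}.
\]
\end{theorem}
\begin{proof}
Put $\lambda:=1/L$, $\eta:=\lambda R$, and $G:=\Id-J_{\lambda F}$. Then $G$ is firmly
nonexpansive, $\|Gz\|\le\eta$ for all $z$, and
\begin{equation}\label{e:minty}
G(q+\lambda\xi)=\lambda\xi\qquad\text{for all }(q,\xi)\in\gra F .
\end{equation}
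Define the open set
\[
E:=\big\{z:\ \|Gz'-Gz\|>\tfrac12\|z'-z\|\text{ for some }z'\big\}.
\]

We first prove that
\begin{equation}\label{e:Ebound}
\int_Ef\le63\,\eta\,I(f).
\end{equation}
Let $\alpha:=1/(64\eta^2)$, and let $\nu$ be the probability measure with the positive
density
\[
\tilde f:=\int_0^\infty\alpha e^{-\alpha t}P_tf\,dt .
\]
Lemma~\ref{l:heat}(i) with Jensen's inequality, and Lemma~\ref{l:heat}(ii), give
\begin{equation}\label{e:tilde}
\|\tilde f-f\|_{L^1}\le\alpha^{-1/2}I(f)=8\eta I(f),
\qquad\int\dv G\,d\nu\le\eta I(f).
\end{equation}
For $h>0$, let $T_h:=e^{-\alpha h}P_h$. This operator is positive, $T_h1\le1$, and
\[
T_h\tilde f=\int_h^\infty\alpha e^{-\alpha t}P_tf\,dt\le\tilde f .
\]
The heat kernel is symmetric, so $\int T_hg\,d\nu=\int g\,T_h\tilde f\le\int g\,d\nu$
for $g\ge0$. Hence Lemma~\ref{l:hopf} applies to $T_h$ and to $g=\dv G\ge0$. It shows
that the set
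\[
E_h:=\Big\{\sup_{n\ge1}\frac1n\sum_{k=0}^{n-1}T_h^k(\dv G)>\frac1{55}\Big\}
\]
satisfies $\nu(E_h)\le55\eta I(f)$.

Now let $z\in E$, choose $z'$ as in the definition of $E$, and put $r:=\|z'-z\|$.
Since $r/2<\|Gz'-Gz\|\le2\eta$, we have $4r^2\le1/\alpha$. By Lemma~\ref{l:jump},
\[
T_h^k(\dv G)(z)=e^{-\alpha kh}P_{kh}(\dv G)(z)\ge\frac1{15e}
\qquad\text{whenever }kh\in[r^2,4r^2].
\]
Take $n=\lfloor4r^2/h\rfloor+1$. As $h\to0$, the fraction of indices $k<n$ with
$kh\in[r^2,4r^2]$ tends to $3/4$. The other terms are nonnegative, and
$\frac34\cdot\frac1{15e}=\frac1{20e}>\frac1{55}$. So $z\in E_h$ for all small $h$.
Fatou's lemma gives $\nu(E)\le55\eta I(f)$, and \eqref{e:tilde} then gives
\eqref{e:Ebound}.

Next, we return from $G$ to $F$. Since $\ran F$ is bounded, $\dom F=\RR^N$. Let
$\varphi(q)$ be the element of $Fq$ of least norm. Define
\[
\Phi_\tau(q):=q+\tau\varphi(q)\quad(\tau>0),\qquad Y:=\Phi_\lambda^{-1}(E).
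\]
If $p\notin Y$, then \eqref{e:minty} shows that every $(q,\xi)\in\gra F$ satisfies
\[
\lambda\|\xi-\varphi(p)\|\le\tfrac12\big\|q-p+\lambda(\xi-\varphi(p))\big\|
\le\tfrac12\|q-p\|+\tfrac\lambda2\|\xi-\varphi(p)\|.
\]
Thus $\|\xi-\varphi(p)\|\le L\|q-p\|$. In particular $Fp=\{\varphi(p)\}$, and $F$ is
$L$-calm at $p$.

It remains to bound $\int_Yf$. We have $J_{\tau F}\circ\Phi_\tau=\Id$, so
$\Phi_\tau^{-1}(S)\subseteq J_{\tau F}(S)$ for every Borel set $S$. A nonexpansive map
does not increase Lebesgue measure. Therefore
\begin{equation}\label{e:expand}
\int g\circ\Phi_\tau\le\int g\qquad\text{for every Borel function }g\ge0 .
\end{equation}
Moreover, $f(q)\le f(\Phi_\lambda(q))+R\int_0^\lambda\|\nabla f(\Phi_\tau(q))\|\,d\tau$.
Integrating over $q\in Y$ and using \eqref{e:expand} and \eqref{e:Ebound}, we obtain
\[
\int_Yf\le\int_Ef+\lambda R\,I(f)\le64\,\eta\,I(f).\qedhere
\]
\end{proof}

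For centered Gaussian $p$, Theorem~\ref{t:calm} is optimal in all its parameters up to
the constant $64$. To see this, let $F$ apply $(R/\sqrt N)\Sign$ to each coordinate.
Setting $p_i$ to $0$ allows the $i$th output to change by $2R/\sqrt N$. So $F$ is not
$L$-calm at $p$ if $\min_i|p_i|<2R/(L\sqrt N)$. This event has probability at least a
universal constant times $\min\{1,R\sqrt N/(\sigma L)\}$.

We now remove the boundedness assumption. Let $M$ be maximal monotone and let
$p\in M\xi_\star$. We say that $M$ satisfies the error bound $\mathrm{EB}(\kappa,R)$ at
$(\xi_\star,p)$ if
\begin{equation}\label{e:EB}
\|\Delta\|\le\kappa\Big(\|g\|+\frac{\scal{g}{\Delta}}{R}\Big)
\qquad\text{whenever }p+g\in M(\xi_\star+\Delta).
\end{equation}
Here $\scal{g}{\Delta}\ge0$ by monotonicity, so the condition becomes weaker as $\kappa$
grows. Taking $g=0$ shows that it forces $M^{-1}p=\{\xi_\star\}$.

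\begin{theorem}\label{t:eb}
Let $M\colon\RR^N\rightrightarrows\RR^N$ be maximal monotone, let $R>0$ and
$\delta\in\,]0,1[$, and let $\kappa\ge256RI(f)/\delta$. With probability at least
$1-\delta$, the following holds: if $p\in M\xi_\star$ and $\|\xi_\star\|\le R$, then $M$
satisfies $\mathrm{EB}(\kappa,R)$ at $(\xi_\star,p)$.
\end{theorem}
\begin{proof}
We may assume that $\dom M$ contains a point of norm at most $R$. Let $K$ be the closed
ball of radius $2R$ about $0$. Then $F:=(M+N_K)^{-1}$ is maximal monotone and
$\ran F\subseteq K$. Put $L:=\kappa/2$. By Theorem~\ref{t:calm}, $F$ is $L$-calm at $p$
with probability at least $1-\delta$. Fix such a $p$, and let $p\in M\xi_\star$ with
$\|\xi_\star\|\le R$. Then $\xi_\star\in Fp$.

Suppose that $\|q-p\|<R/L$. The nonempty set $Fq$ lies within distance $L\|q-p\|<R$ of
$\xi_\star$, hence in the interior of $K$. So $Fq=M^{-1}q\cap K$. The convex set
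$M^{-1}q$ meets the interior of $K$ and misses its boundary, so $M^{-1}q=Fq$. This
proves $\|\Delta\|\le L\|g\|$, and hence \eqref{e:EB}, when $\|g\|<R/L$.

Now let $\|g\|\ge R/L$ and $\Delta\ne0$, and put $e:=\Delta/\|\Delta\|$. For $0<s<R/L$,
the previous paragraph provides $\Delta'$ with $p+se\in M(\xi_\star+\Delta')$ and
$\|\Delta'\|\le Ls$. By monotonicity and $s\le\|g\|$,
\[
0\le\scal{\Delta-\Delta'}{g-se}\le\scal{g}{\Delta}-s\|\Delta\|+2Ls\|g\|.
\]
Dividing by $s$ and letting $s\uparrow R/L$ gives
$\|\Delta\|\le2L\|g\|+L\scal{g}{\Delta}/R$.
\end{proof}

\section{Small Steps: Convergent for Almost Every Solvable Shift}
\label{s:conv}

From now on, $M$ is the operator in \eqref{e:M}. The estimate in the proof of
\cite[Theorem 4.1]{RV} contains one term of unknown sign. That term involves the dual
error but not the primal error, and it therefore carries an extra factor $\gamma$.
For small $\gamma$, an error bound absorbs it.

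\begin{lemma}\label{l:contract}
Assume \eqref{A1} and \eqref{A2}. Let $(x_\star,u_\star)$ be a primal-dual solution of
\eqref{Pp}, and suppose that $M$ satisfies $\mathrm{EB}(\kappa,R)$ at
$((x_\star,u_\star),p)$ with $\kappa\ge1$. Let
\begin{equation}\label{e:step}
0<\gamma\le\min\Big\{1,\frac1{8\mu\kappa}\Big\},
\end{equation}
and put $z_\star:=x_\star+\gamma u_\star$. If $\|z_0-z_\star\|\le3R$, then FDRF on
\eqref{Pp} satisfies, for all $n$,
\begin{equation}\label{e:rate}
\|z_{n+1}-z_\star\|^2\le\Big(1-\frac{\gamma^2}{20\kappa^2}\Big)\|z_n-z_\star\|^2 .
\end{equation}
Moreover, $\|x_{n+1}-x_\star\|\le\|z_n-z_\star\|$ and
$\|y_{n+1}-x_\star\|\le3\|z_n-z_\star\|$.
\end{lemma}
\begin{proof}
By induction, assume that $D:=\|z_n-z_\star\|\le3R$. Write $x=x_{n+1}$ and $y=y_{n+1}$,
and define
\[
u:=\frac{z_n-x}\gamma,\qquad r:=x-y,\qquad e:=\gamma(Cx-Cy).
\]
Then $\scal{r}{e}\ge0$ and $\|e\|\le\gamma\mu\|r\|\le\|r\|/8$. The two resolvent steps
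say that $u\in B(x+w)$ and $v-u+(r-e)/\gamma\in(A+C)y$. Hence
\[
p+g\in M(y,u),\qquad\text{where } g:=\Big(\frac{r-e}\gamma,\ r\Big).
\]
Since $\gamma\le1$, we have $\gamma^2\|g\|^2\le2\|r\|^2+\|e\|^2\le\frac94\|r\|^2$. Put
$\Delta:=(y-x_\star,u-u_\star)$ and $\ell:=\scal{g}{\Delta}\ge0$. The error bound gives
\begin{equation}\label{e:Delta}
\|\Delta\|\le\frac{3\kappa}{2\gamma}\|r\|+\frac\kappa R\,\ell .
\end{equation}

With $s:=y-x_\star+\gamma(u-u_\star)$, we have $z_n-z_\star=s+r$ and
$z_{n+1}-z_\star=s+e$. Also $\scal{s}{r-e}=\gamma\ell-\gamma\scal{u-u_\star}{e}$.
Expanding the squares, we get
\begin{equation}\label{e:identity}
D^2-\|z_{n+1}-z_\star\|^2=\|r\|^2-\|e\|^2+2\gamma\ell-2\gamma\scal{u-u_\star}{e}.
\end{equation}

We first bound $\|r\|$. The two terms in $z_n-z_\star=(x-x_\star)+\gamma(u-u_\star)$
have a nonnegative inner product because $B$ is monotone. So each has norm at most $D$.
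Then \eqref{e:identity} gives $\|r\|^2\le(D+\|e\|)^2$, and therefore
$\|r\|\le\frac87D\le4R$. This also proves the bounds on $x-x_\star$ and $y-x_\star$.

By \eqref{e:Delta} and $\gamma\mu\kappa\le1/8$,
\[
2\gamma\,|\scal{u-u_\star}{e}|\le2\gamma^2\mu\|r\|\,\|\Delta\|
\le3\gamma\mu\kappa\|r\|^2+8\gamma\mu\kappa\cdot\gamma\ell
\le\tfrac38\|r\|^2+\gamma\ell .
\]
Since $1-\frac1{64}-\frac38\ge\frac12$, the identity \eqref{e:identity} yields
\begin{equation}\label{e:descent}
D^2-\|z_{n+1}-z_\star\|^2\ge\tfrac12\|r\|^2+\gamma\ell .
\end{equation}

Finally, \eqref{e:Delta} and $\kappa/\gamma\ge1$ give
$D\le\|r\|+\sqrt2\|\Delta\|\le a\|r\|+b\ell$, where $a:=\sqrt{10}\,\kappa/\gamma$ and
$b:=\sqrt2\,\kappa/R$. We multiply by $2D$ and use $2aD\|r\|\le D^2+a^2\|r\|^2$ to obtain
\[
D^2\le a^2\|r\|^2+2bD\ell\le\frac{10\kappa^2}{\gamma^2}\|r\|^2+6\sqrt2\,\kappa\ell
\le\frac{20\kappa^2}{\gamma^2}\Big(\tfrac12\|r\|^2+\gamma\ell\Big).
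\]
Together with \eqref{e:descent}, this proves \eqref{e:rate} and completes the induction.
\end{proof}

\begin{theorem}\label{t:main}
Assume \eqref{A1} and \eqref{A2}, and let the shift $p\in\RR^{2d}$ have an admissible
density $f$. Let $R>0$ and $\delta\in\,]0,1[$, and put
\[
\kappa:=\max\Big\{1,\frac{256\,R\,I(f)}\delta\Big\}.
\]
With probability at least $1-\delta$, the following holds. If \eqref{Pp} has a
primal-dual solution $(x_\star,u_\star)$ of norm at most $R$, then it has no other
primal-dual solution. In that case, for every $\gamma$ satisfying \eqref{e:step} and every
$z_0$ with $\|z_0-z_\star\|\le3R$, where $z_\star=x_\star+\gamma u_\star$, FDRF on
\eqref{Pp} satisfies \eqref{e:rate}, and $(x_n)$ and $(y_n)$ converge linearly to
$x_\star$. This covers every $z_0$ with $\|z_0\|\le R$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{t:eb} with Lemma~\ref{l:contract}. For the last sentence, note that
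$\|z_\star\|\le\sqrt2R$.
\end{proof}

For Gaussian shifts, $\kappa\le\max\{1,256R\sqrt{2d}/(\delta\sigma)\}$. The error falls
by a factor $\varepsilon$ within $\lceil40\kappa^2\gamma^{-2}\log(1/\varepsilon)\rceil$
iterations. With the largest step size in \eqref{e:step}, this count is polynomial in
$d$, $\mu$, $R/\sigma$, and $1/\delta$, and logarithmic in $1/\varepsilon$. Beyond $\mu$
and $R$, the step size requires no information about the operators.

\begin{corollary}\label{c:ae}
Assume \eqref{A1} and \eqref{A2}. For Lebesgue-almost every $p$ such that \eqref{Pp} is
solvable, and for every bounded set $Z\subseteq\RR^d$, there is $\gamma_0>0$ with the
following property. For all $\gamma\in\,]0,\gamma_0]$ and all $z_0\in Z$, the sequences
$(x_n)$ and $(y_n)$ of FDRF on \eqref{Pp} converge linearly to the solution.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} with the standard Gaussian density, a positive integer $R$,
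and $\delta=1/j$ for $j=2,3,\dots$. For each $R$, the intersection over $j$ of the
exceptional sets is Lebesgue null. Let $p$ lie outside the union of these null sets.
Choose $R$ large enough to bound $Z$ and a primal-dual solution, and then choose $j$
such that $p$ is not exceptional.
\end{proof}

\begin{corollary}\label{c:dr}
Assume \eqref{A1}, let $C=0$, and let $p$ be Gaussian with covariance $\sigma^2\Id$.
Let $R>0$ and $\delta\in\,]0,1[$. With probability at least $1-\delta$, if \eqref{Pp} has
a primal-dual solution of norm at most $R$, then DR with $\gamma=1$ and
$\|z_0-z_\star\|\le3R$ satisfies
\[
\|z_n-z_\star\|^2\le\Big(1-\frac1{20\kappa^2}\Big)^n\|z_0-z_\star\|^2,
\qquad\kappa:=\max\Big\{1,\frac{256R\sqrt{2d}}{\delta\sigma}\Big\}.
\]
\end{corollary}
\begin{proof}
For $C=0$, FDRF is DR, and \eqref{A2} holds with $\mu=1/(8\kappa)$. Apply
Theorem~\ref{t:main}.
\end{proof}

These results are about solvable shifts, so they say nothing when $\ran M$ is a null set.
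At the other extreme, suppose that $\dom A$ and $\ran B$ are bounded, as for a Lipschitz
convex penalty over a compact convex set. Then $\dom M=\dom A\times\ran B$ is bounded,
every shift is solvable, and a single $R$ bounds all primal-dual solutions.

The correction term in FDRF is essential for Corollary~\ref{c:ae}. Without it, we get the
method of Davis and Yin \cite{DY}. For $A=B=0$ and $Cx=\ii\mu x$, that method multiplies
the error by $1-\ii\gamma\mu$, for every step size and every shift.

\section{Comparison with Lower Bounds}
\label{s:lower}

In this section, $p$ is a centered Gaussian vector with covariance $\sigma^2\Id$.

\paragraph{The step size of FDRF.}
Theorem~\ref{t:main} allows step sizes up to the order $\delta\sigma/(\mu R\sqrt d)$,
subject to $\gamma\le1$ and $\gamma\mu\le1/8$. The factor $\sigma/(\mu R)$ is necessary
even when $A$ and $B$ encode linear constraints.

\begin{theorem}\label{t:lines}
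Let $d\ge2$, $\mu>0$, and $0<\sigma\le R/3$. There are subspaces $U,V\subseteq\RR^d$ and
a skew linear map $C$ of norm $\mu$ such that the following holds for $A=N_U$ and
$B=N_V$. Every shifted problem has a unique primal-dual solution, whose norm is at most
$R$ with probability $1-e^{-2}$. For every $\gamma\ge3\sigma/(\mu R)$ and every fixed
$z_0$, the FDRF sequences $(z_n)$ and $(x_n)$ are almost surely unbounded.
\end{theorem}
\begin{proof}
First let $d=2$ and identify $\RR^2$ with $\CC$. Choose $\theta\in\,]0,\pi/2[$ with
$\sin\theta=2\sigma/R$. Then $\tan\theta<3\sigma/R$. Let $U=e^{\ii\theta}\RR$, $V=\RR$,
and $Cx=\ii\mu x$. The unique primal-dual solution is
\[
x_\star=-\frac{\operatorname{Im}w}{\sin\theta}\,e^{\ii\theta},\qquad
u_\star=\ii\,\frac{\scal{v}{e^{\ii\theta}}}{\sin\theta}.
\]
Its squared norm is $R^2/4$ times a $\chi^2$ variable with 2 degrees of freedom, which
gives the stated probability.

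The error $z_n-z_\star$ evolves under the linear map $T$ that FDRF defines for $p=0$.
Put $h:=\gamma\mu$. For real $a$ and $b$, one iteration gives
\begin{equation}\label{e:T}
T(a+\ii b)=\ii(b+ha)+(1-\ii h)e^{\ii\theta}\big(a\cos\theta-(b+ha)\sin\theta\big).
\end{equation}
Hence $\det T=\cos\theta\,(\cos\theta+h\sin\theta)$. This exceeds $1$ because
$h>\tan\theta$. So $T$ has an eigenvalue of modulus greater than $1$, and $T^nz$ is
unbounded for all $z$ outside a proper subspace. Since $z_\star=x_\star+\gamma u_\star$
has a density, $(z_n)$ is almost surely unbounded. The real part of \eqref{e:T} has a
nonzero coefficient on $b$. Thus $\operatorname{Re}z_n=\operatorname{Re}x_{n+1}$ is
unbounded too.

For $d>2$, use $U\times\{0\}$ and $V\times\RR^{d-2}$, and extend $C$ by zero. The new
coordinates decouple from the first two, and they vanish in $x_\star$ and $u_\star$.
\end{proof}

The same example shows that Corollary~\ref{c:ae} has no analogue in $\ell^2$. Take the
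direct sum of planar blocks with angles $\theta_j\downarrow0$. For every $\gamma>0$, some
block has $\gamma\mu>\tan\theta_j$. So for every solvable shift, FDRF diverges from all
starting points outside a proper closed affine subspace.

\paragraph{The rate of DR.}
For $h=0$, the map \eqref{e:T} is $\cos\theta$ times a rotation, which is the known
behavior of DR for two lines \cite{BBNPW}. We now build a linear program with $d^2/4$
pairs of nearly parallel faces. With probability bounded below, one of these pairs meets
at the solution.

\begin{theorem}\label{t:lp}
Let $d\ge4$ be even and let $0<\sigma\le R/\sqrt d$. There are subdifferentials $A$ and
$B$ of polyhedral convex functions such that the following holds for $C=0$. Every
shifted problem is solvable, and all its primal-dual solutions have norm at most $R$.
With probability at least $10^{-9}$, the primal-dual solution is unique, and for every
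$\gamma>0$ there are points $z_0\ne z_\star$ arbitrarily close to $z_\star$ from which
DR satisfies
\[
\|z_n-z_\star\|^2\ge\Big(1-\frac{\sigma^2}{dR^2}\Big)^n\|z_0-z_\star\|^2
\qquad\text{for all }n .
\]
\end{theorem}
\begin{proof}
Write $d=2m$ and $x=(x',x'')\in\RR^m\times\RR^m$. Let $e_1,\dots,e_m$ be the standard
basis of $\RR^m$, and put
\[
a:=\frac R{\sqrt{3m}},\qquad\theta:=\frac{\sigma}{512\,ma},\qquad q_i:=(e_i,\theta\one).
\]
Then $\theta m\le1$ and $\theta^2\le\sigma^2/(dR^2)$. Let $A:=N_Q$, where
$Q:=\{\sum_is_iq_i:\ s\in[-a,a]^m\}$. Let $B$ be the subdifferential of
$x\mapsto a\|x''\|_1$. Every point of $\dom M=Q\times\ran B$ has squared norm at most
$3ma^2=R^2$, which proves the first claim. By Theorem~\ref{t:calm} for $M^{-1}$, the
primal-dual solution is almost surely unique.

Put $\alpha_i:=\scal{v}{q_i}$ and $\beta_j:=w''_j$. The primal-dual solutions are the
pairs $x_\star=\sum_is_iq_i$ and $u_\star=(0,k)$ with
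\begin{equation}\tag{$\mathrm G_m$}\label{e:game}
s_i\in a\Sign\big(\alpha_i-\theta\scal{\one}{k}\big),\qquad
k_j\in a\Sign\big(\beta_j+\theta\scal{\one}{s}\big)\qquad(1\le i,j\le m).
\end{equation}
We call the absolute values of the arguments of $\Sign$ the \emph{margins}. Let $E_{ij}$
be the event that \eqref{e:game} has a solution in which $|s_i|<a$, $|k_j|<a$, and the
other $2m-2$ margins are positive. By uniqueness, these $m^2$ events are disjoint up to
null sets. By symmetry, they have equal probabilities.

We now bound the probability of $E_{mm}$ from below. The variable
$\bar\alpha:=\theta\scal{\one}{v''}$ has standard deviation at most $\sigma$, so
$|\bar\alpha|\le\sigma$ with probability at least $1/2$. Condition on such a $v''$. All
the $\alpha_i$ and $\beta_j$ are then independent Gaussians with variance $\sigma^2$,
with means $\bar\alpha$ and $0$, respectively.

Consider the smaller system $(\mathrm G_{m-1})$, with the same $a$ and $\theta$. Its
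solution map $F\colon(\alpha,\beta)\mapsto(s,k)$ is the inverse of the sum of a skew
linear map and the normal cone operator of a cube. So $F$ is maximal monotone, and its
values have norm at most $a\sqrt{2m}$. By Theorem~\ref{t:calm}, $F$ is
$1/(2\theta)$-calm at the given data with probability at least
$1-256ma\theta/\sigma=1/2$. We may also assume that the $\alpha_i$ are distinct and that
the $\beta_j$ are distinct.

On this event, we claim that all margins of the solution $(\hat s,\hat k)$ of
$(\mathrm G_{m-1})$ exceed $a\theta$. Suppose instead that the least margin is
$c\le a\theta$. Assume that it belongs to $\hat s_i$, the other case being symmetric.
\begin{itemize}
\item If $c>0$, then $|\hat s_i|=a$. Move $\alpha_i$ by $c$ so that its margin vanishes,
and move $\hat s_i$ toward $0$ by $c/\theta\le a$. No other argument of $\Sign$ passes to
the opposite sign, so we have a solution for the new data.
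\item If $c=0$, move $\hat s_i$ within $[-a,a]$ by a small amount $\tau\ne0$. At most one
$\hat k_j$ has zero margin, and if there is one, move $\beta_j$ by $-\theta\tau$. Again
we have a solution for the new data.
\end{itemize}
In both cases, the solution moves by at least $1/\theta$ times the change in the data.
This contradicts calmness and proves the claim.

Now suppose in addition that
\begin{equation}\label{e:last}
|\alpha_m-\theta\langle\one,\hat k\rangle|<a\theta,\qquad
|\beta_m+\theta\langle\one,\hat s\rangle|<a\theta .
\end{equation}
Append $k_m:=\alpha_m/\theta-\langle\one,\hat k\rangle$ and
$s_m:=-\beta_m/\theta-\langle\one,\hat s\rangle$. Both lie in $]-a,a[$ and have zero
margin, while the other margins change by less than $a\theta$. So $E_{mm}$ occurs.
Each condition in \eqref{e:last} asks an independent Gaussian to fall in an interval of
length $2a\theta$ that lies within $2\sigma$ of its mean. Each therefore has probability
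at least $a\theta/(10\sigma)=1/(5120m)$. Summing over all pairs, some $E_{ij}$ occurs
with probability at least $\frac14\cdot5120^{-2}>10^{-9}$.

It remains to run DR on $E_{ij}$. Since the other margins are positive and
$|s_i|,|k_j|<a$, both resolvents are locally affine. Specifically, for all small $y$,
\[
J_{\gamma B(\cdot+w)}(z_\star+y)=x_\star+\Pi y,\qquad
J_{\gamma(A-v)}(2x_\star-z_\star+y)=x_\star+\Pi'y,
\]
where $\Pi$ projects onto the hyperplane $(0,e_j)^\perp$ and $\Pi'$ projects onto the
line $\RR q_i$. The first formula is coordinatewise soft thresholding. For the second,
the vector $\gamma(v-u_\star)+y-\Pi'y$ is orthogonal to $q_i$, and for $l\ne i$ its inner
product with $q_l$ has the sign of $s_l$. It is therefore normal to $Q$ at
$x_\star+\Pi'y$.

The plane spanned by $q_i$ and $(0,e_j)$ is invariant under $\Pi$ and $\Pi'$. In this
plane, they project onto two lines that form an angle $\phi$ with
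$\sin\phi=\theta/\|q_i\|\le\theta$. If $z_0-z_\star$ is small and lies in the plane, then
\eqref{e:T} with $h=0$ gives
\[
\|z_n-z_\star\|^2=(\cos\phi)^{2n}\|z_0-z_\star\|^2
\ge(1-\theta^2)^n\|z_0-z_\star\|^2 .\qedhere
\]
\end{proof}

Fix $\delta<10^{-9}$ and let $\sigma\le R/\sqrt d$. By Corollary~\ref{c:dr} and
Theorem~\ref{t:lp}, the number of DR iterations needed to guarantee that the error is
halved, over all operators and all starting points allowed in the corollary, has exact
order $dR^2/\sigma^2$ in every even dimension $d\ge4$. No choice of step size improves
this order.

\section{Conclusions}

Knowing the operators is not always enough to find a convergent step size for FDRF.
In finite dimensions, however, for almost every solvable shift and every bounded set of
starting points, all sufficiently small step sizes give linear convergence. The reason is
an error bound that holds with high probability for every maximal monotone operator, and
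the same bound gives the optimal order of the rate of DR under small Gaussian shifts at a
small fixed failure probability. These guarantees concern the shifted problem, and
Theorem~\ref{t:worst} shows that the shift cannot be dropped. We have not determined
whether the factor $\sqrt d$ in the step size of FDRF is necessary at fixed $\sigma$, or
the optimal dependence of either algorithm on $\delta$.

\end{document}
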